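# Re-entering Variables in the Best Subset Solution Path: A Poisson Law for Gaussian Designs and the Effect of Robust Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** A variable can leave the best subset solution path and later return. Huang, Muller and Tarr (2026) read such re-entries as a symptom of outliers. We determine how often they occur with $n$ observations, $p$ independent Gaussian predictors, and a fixed number of true coefficients of distinct sizes, where $p\to\infty$ at most polynomially in $n$. If $p^3/n\to\theta<\infty$, the number of re-entries on the least squares path is asymptotically Poisson with mean $\{1/(9\sqrt3\pi)+1/(6\pi^2)\}\theta$. For larger $p$, the size at which a variable first leaves has a Weibull limit. The path is therefore nested with probability tending to one if and only if $p=o(n^{1/3})$. These laws are the same for all errors that are independent of the design and do not swamp the signal, so response outliers of this kind have no effect. We also treat the path weighted by a full-model MM-estimator, when the errors have a Gaussian component and the full fit converges at the usual rate. The limit is again Poisson, and robust weighting increases its mean.

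## 1 Introduction

Best subset selection (BSS) returns one model of each size, and these models need not be nested. A predictor can belong to the best model of size $k$, be absent at size $k+1$, and come back later. If this never happens, forward selection finds every best subset and the combinatorial search is unnecessary.

Huang, Muller and Tarr (2026) give this behaviour a diagnostic role. Their Fast Approximate MM-Estimator (FAMM) takes observation weights from one full-model MM fit (Yohai, 1987) and reuses them in every submodel. They embed it in COMBSS, a continuous relaxation of BSS (Moka et al., 2024). In their basketball example, three predictors re-enter the unweighted path and one re-enters the robust path, and they attribute the instability to outliers. This raises a question. How many re-entries should be expected without outliers, and how do outliers and robust weights change that number?

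Earlier work compares greedy and exhaustive search in other terms. Berk (1978) and Hastie, Tibshirani and Tibshirani (2020) compare them on examples and simulations. Das and Kempe (2008) bound the loss of fit of forward selection when correlations are small. Huo and Ni (2007) give sufficient conditions for a stepwise solution to optimise a subset criterion, and Zhu and Wu (2021) study when the early BSS path contains only true variables.

The closest result we know is that of Fan, Shao and Zhou (2018, Proposition 3.1). For isotropic sub-Gaussian noise predictors, they approximate the joint law of the first $K$ optimal *values* by sums of chi-squared order statistics, provided $K^2\log p=o(n^{1/7})$. That approximation describes a nested path, so it cannot detect re-entries. We know of no earlier threshold or limit law for nestedness of the *subsets*.

We obtain both for independent Gaussian predictors and a fixed true model. Re-entries first appear at subset sizes of order $n^{1/3}$, up to an explicit logarithmic factor, and their number is then asymptotically Poisson. Response outliers that are independent of the design, and do not swamp the signal, leave this law unchanged. When $p^3/n$ converges, and under the conditions of Section 3.3, rows of inflated leverage and FAMM weights each multiply the Poisson mean by an explicit factor larger than one.

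Section 2 fixes notation and Section 3 states the results. Section 4 evaluates the constants, and Section 5 discusses the scope of the conclusions. All proofs are in Appendix A.

## 2 Preliminaries

Let $y=X\beta+\epsilon$, where $X\in\mathbb R^{n\times p}$ has rows $x_i^\top$. For $\alpha\subseteq\{1,\dots,p\}$, let $X_\alpha$ contain the columns in $\alpha$. The true model $\alpha_0$ is the support of $\beta$. We write $\phi$ for the standard normal density.

### 2.1 The Solution Path and Its Exits

Given weights $\mathbf V=\operatorname{diag}(v_1,\dots,v_n)$, the best subset of size $k\le\min(p,n-1)$ is

$$\hat\alpha_k=\operatorname*{argmin}_{|\alpha|=k}\ \min_b\ \|\mathbf V^{1/2}(y-X_\alpha b)\|^2.\tag{1}$$

A variable in $\hat\alpha_k\setminus\hat\alpha_{k+1}$ makes an *exit* at step $k$. The number of exits before size $K$ is

$$R_K=\sum_{k<K}|\hat\alpha_k\setminus\hat\alpha_{k+1}|.\tag{2}$$

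When $p<n$, every exit is followed by a re-entry, so $R_p$ is the total number of re-entries. Forward selection is optimal at all sizes up to $K$ exactly when $R_K=0$.

### 2.2 Full-Model Weights

The least squares path has $\mathbf V=I$. For the *FAMM-weighted path*, a full-model fit $(\hat\beta,\hat\sigma)$ with score function $\psi$ supplies

$$v_i=V\{(y_i-x_i^\top\hat\beta)/\hat\sigma\},\qquad V(r)=\psi(r)/r.$$

With these weights, (1) is the discrete problem that Robust COMBSS relaxes after rescaling the data. We study its exact solution. We do not analyse the gradient search or the later ranking of candidates by a bootstrap criterion.

## 3 The Number of Re-entries

Two constants appear throughout. For independent standard normal $Z_0,Z_1,Z_2$, put

$$\kappa=\mathbb E\{(Z_1-Z_0)_+(Z_2-Z_0)_+\}=\frac13+\frac{\sqrt3}{2\pi},\qquad c_0=4\kappa\int_0^\infty t^2\phi(t)^3dt=\frac1{9\sqrt3\,\pi}+\frac1{6\pi^2}.\tag{3}$$

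### 3.1 The Least Squares Path

We use two conditions.

**(A)** The size $s\ge0$ of $\alpha_0$ is fixed. The non-zero coefficients are fixed and have distinct absolute values. Also $p\to\infty$ and $\log p=O(\log n)$.

**(B)** The entries of $X$ are independent $N(0,1)$ variables, and $\epsilon\ne0$ is any random vector independent of $X$. If $s\ge1$, then $\|\epsilon\|=o_p(n/\sqrt{\log n})$.

For $0<u\le1$, define $t(u)\ge0$ by $\mathbb P\{|Z_0|\ge t(u)\}=u$, and set

$$F(u)=\int_{t(u)}^\infty t^2\phi(t)^3dt.\tag{4}$$

**Theorem 1.** *Assume (A) and (B). Let $K\le p$ tend to infinity with $4\kappa p^3n^{-1}F(K/p)\to\lambda\in[0,\infty)$. On the least squares path, $R_K$ converges in law to* Poisson$(\lambda)$.

**Corollary 1.** *Assume (A) and (B), and consider the least squares path.*

*(a) If $p^3/n\to\theta<\infty$, then $R_p$ converges in law to* Poisson$(c_0\theta)$.

*(b) If $p^3/n\to\infty$, let $K_*$ be the largest $K$ with $R_K=0$. For every $x>0$,*

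$$\mathbb P\left\{K_*\ge\frac{x\,n^{1/3}}{\log^{2/3}(p/n^{1/3})}\right\}\to\exp\left(-\tfrac23\kappa x^3\right).$$

*Hence the path is nested with probability tending to one if and only if $p=o(n^{1/3})$.*

Part (b) includes $p\gg n$. The exponent has a simple informal explanation. An exit replaces one variable by two, so three partial scores must agree to within the size $n^{-1/2}$ of a sample correlation. Each of the order $p^3$ triples does so with probability of order $1/n$.

### 3.2 Outliers in the Response

Let $R^\circ$ count the exits on the least squares path restricted to models containing $\alpha_0$. When $s=0$, this is the unrestricted path.

**Theorem 2.** *Let $X$ have independent $N(0,1)$ entries, and let $\epsilon\ne0$ be independent of $X$.*

*(a) For given $n$, $p$ and $\alpha_0$, the law of the restricted path does not depend on $\epsilon$ or on the values of the true coefficients.*

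*(b) If $s$ is fixed, $p\to\infty$ and $p\le n^\varrho$ for some $\varrho<1/2$, then $\mathbb ER^\circ\sim c_0p^3/n$.*

Part (a) uses the classical invariance behind the null law of the multiple correlation coefficient (Muirhead, 1982, Chapter 5). It allows any number of outliers of any size. Part (b) shows that the formula for the mean holds well beyond the Poisson regime.

### 3.3 The FAMM-Weighted Path

The weights now depend on all the data. We replace (B) by the following conditions, which allow response outliers and rows of unequal leverage.

**(C)** We have $x_i=\ell_i\tilde x_i$ and $\epsilon_i=\sigma Z_i+o_i$, where $\tilde x_i\sim N(0,I_p)$, $Z_i\sim N(0,1)$ and $\sigma>0$. The $\ell_i$ have a fixed law with compact support in $(0,\infty)$, and the $o_i$ have a fixed law. All these variables are independent.

**(D)** The estimator $\hat\beta$ is regression and affine equivariant, and $\hat\sigma$ is invariant under the same transformations. The fit satisfies $X^\top\mathbf V(y-X\hat\beta)=0$ and, for some $\sigma_0>0$,

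$$\|\hat\beta-\beta\|+|\hat\sigma-\sigma_0|=O_p(\sqrt{p/n}).$$

The function $V\ge0$ is bounded and Lipschitz, $V(0)>0$, and $rV'(r)$ is bounded.

Appendix A.6 verifies (D) for the bisquare MM-estimator when $p=O(n^{1/3})$ and $o_i$ is symmetric and unimodal. This includes normal and scale-contaminated normal errors. Least squares satisfies (D) with $V\equiv1$ and a constant $\hat\sigma$ whenever the errors have finite variance.

**Theorem 3.** *Assume (A), (C) and (D), and let $p^3/n\to\theta<\infty$. On the weighted path, $R_p$ converges in law to* Poisson$(c_0\chi\theta)$*, where*

$$\chi=\frac{\mathbb Ev^2}{(\mathbb Ev)^2}\cdot\frac{\mathbb E\ell_1^4}{(\mathbb E\ell_1^2)^2},\qquad v=V(\epsilon_1/\sigma_0).\tag{5}$$

The first factor equals one for least squares and exceeds one for every non-constant $V$. Thus, for $\theta>0$ and errors of finite variance, the weighted path is asymptotically less likely to be nested than the least squares path. The second factor is the same for both paths.

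## 4 Numerical Illustration

The values here come from the formulas, not from simulation. We have $c_0\approx0.0373$. The basketball data have $n=95$ and $p=12$, giving $c_0p^3/n\approx0.68$. Those predictors are correlated and $p$ is small, so this is only an order of magnitude. It suggests that a re-entry at these dimensions needs no special cause.

For normal errors and the bisquare weight with tuning constant $4.685$, the first factor in (5) is about $1.015$. If a proportion $\tau$ of the observations receives zero weight, the Cauchy–Schwarz inequality shows that it is at least $1/(1-\tau)$. Multiplying 5% of the predictor rows by three makes the second factor about $2.55$.

## 5 Conclusion

In the models studied here, re-entries arise from near-ties among three variables, and their frequency is governed by $p^3/n$. Independent response outliers do not create them, and FAMM weights make them more frequent. This is compatible with the weights improving estimation and selection, because nestedness measures something different.

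Our results do not cover correlated predictors or leverage points that violate the regression model. Either could matter in a particular dataset. The number of exits along the whole path when $p$ is of order $\sqrt n$ or larger is not determined here.

## Appendix A Theoretical Results

We write "w.h.p." for "with probability tending to one". The notation $a\lesssim b$ means $a\le N^{o(1)}b$, where $N\asymp n$ and the $o(1)$ is deterministic and uniform in all indices. Constants $C$ may change between occurrences.

### A.1 Partial Scores

Every path above reduces to the following form. Let $G=I+E$ be a symmetric $q\times q$ matrix and let $z\in\mathbb R^q$. Let $S_k$ maximise

$$Q(\alpha)=z_\alpha^\top G_{\alpha\alpha}^{-1}z_\alpha$$

over $|\alpha|=k$. In our applications $z$ has a density given $G$, so ties have probability zero. We pad $z_\alpha$ with zeros when needed, and write $\alpha\pm j$ for adding or removing an index.

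For $i,j\notin\alpha$, define

$$\zeta_j=z_j-G_{j\alpha}G_{\alpha\alpha}^{-1}z_\alpha,\qquad \Gamma_{ij}=G_{ij}-G_{i\alpha}G_{\alpha\alpha}^{-1}G_{\alpha j},\qquad u_j(\alpha)=\zeta_j/\sqrt{\Gamma_{jj}}.$$

Then $Q(\alpha+j)-Q(\alpha)=u_j(\alpha)^2$. Optimality gives the exchange inequality

$$|u_i(S_k-i)|\ge|u_j(S_k-i)|\qquad(i\in S_k,\ j\notin S_k).\tag{6}$$

Take distinct $a,b,c\notin S$. Among the sets between $S$ and $S+a+b+c$, the sets $S+a$ and $S+b+c$ are the best of their sizes exactly when

$$|u_a(S)|>\max\{|u_b(S)|,|u_c(S)|\},\quad |u_b(S+c)|>|u_a(S+c)|,\quad |u_c(S+b)|>|u_a(S+b)|.\tag{7}$$

**Lemma 1.** *Suppose $\max|E_{ij}|\le\eta$, $\|z\|_\infty\le M$, $K\ge1$ and $K\eta\le1/8$. For $|\alpha|\le K$ and distinct $i,j\notin\alpha$,*

$$|u_j(\alpha)-z_j|\le C(\|Ez_\alpha\|_\infty+M\eta),\tag{8}$$

$$u_j(\alpha+i)=u_j(\alpha)-E_{ij}u_i(\alpha)+O(MK\eta^2).\tag{9}$$

*In particular, adding one index changes a score by at most $CM\eta$.*

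*Proof.* The Neumann series gives $\|G_{\alpha\alpha}^{-1}\|_{\infty\to\infty}\le2$. Hence $|\Gamma_{ij}-G_{ij}|\le2K\eta^2$, also for $i=j$. The identity $G_{\alpha\alpha}^{-1}=I-G_{\alpha\alpha}^{-1}E_{\alpha\alpha}$ gives $|\zeta_j-z_j|\le2\|Ez_\alpha\|_\infty\le M$, which proves (8). Adding $i$ replaces $\zeta_j$ by $\zeta_j-\Gamma_{ij}\zeta_i/\Gamma_{ii}$ and $\Gamma_{jj}$ by $\Gamma_{jj}-\Gamma_{ij}^2/\Gamma_{ii}$. This proves (9). ∎

Given signs $\varsigma_j$, put $e_{ij}=\varsigma_i\varsigma_jE_{ij}$ and

$$h_{abc}(\varsigma)=(e_{ac}-e_{bc})_+(e_{ab}-e_{bc})_+.\tag{10}$$

### A.2 A Poisson Limit for the Reduced Problem

Let $T(t)=\{j:|z_j|\ge t\}$.

**Proposition 1.** *Let $N,q\to\infty$ with $\log q=O(\log N)$, and let $0\le t_0=O(\sqrt{\log N})$ be deterministic. Given a random pair $(\mu,E)$, let $z\sim N(\mu,I)$. Assume the following.*

*(P1) W.h.p., $\max|E_{ij}|\lesssim N^{-1/2}$ and $\|z\|_\infty,\|\mu\|_\infty\le\log N$.*

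*(P2) W.h.p., $\|Ez_{T(t)}\|_\infty\lesssim N^{-1/3}$ for all $t\ge t_0$.*

*(P3) The restriction of $(\mu,E)$ to six ordered indices has the same law for every choice of indices. The variables $(\mu_j)_{j\le6}$ and $(\sqrt NE_{ij})_{i<j\le6}$ have bounded moments of each order. They converge jointly to independent $N(0,\nu^2)$ and $N(0,1)$ variables, respectively.*

*(P4) Either $\mu=0$ or $t_0=0$, and $4\kappa q^3N^{-1}\int_{t_0}^\infty t^2\phi^3\,dt\to\lambda<\infty$.*

*Then the number of exits along $S_1,\dots,S_{|T(t_0)|}$ converges in law to* Poisson$(\lambda)$.

*Proof.* By (P4), $q$ times the conditional density of $|z_j|$ is $\lesssim N^{1/3}$ on $[t_0-1,\infty)$. This is immediate if $t_0=0$. If $\mu=0$, use $\int_{t_0}^\infty t^2\phi^3\,dt\ge\phi(t_0+2)^3$ and $e^{O(t_0)}\lesssim1$. Chernoff's bound and (P1) show that w.h.p.

$$\text{every interval of length }N^{-1/3}\text{ in }[t_0-1,\infty)\text{ contains }\lesssim1\text{ of the }|z_j|.\tag{11}$$

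All sets used below therefore have size $\lesssim N^{1/3}$, and Lemma 1 applies. Steps 1 and 2 are deterministic on the events in (P1), (P2) and (11).

*Step 1: localisation.* Let $z_{(k)}$ be the $k$th largest $|z_j|$, where $k\le|T(t_0)|$. Put $T=T(z_{(k)})$ and suppose $r=|S_k\setminus T|\ge1$. Choose $a\in T\setminus S_k$ with the largest modulus and $b\in S_k\setminus T$ with the smallest. By (6), (8) and (P2),

$$|z_a|-|z_b|\lesssim N^{-1/3}+rN^{-1/2}=o(1).$$

The interval $[|z_b|,|z_a|]$ contains $z_{(k)}$ and at least $2r$ moduli. By (11), $r\lesssim1+rN^{-1/6}$, so $r\lesssim1$. Hence, for a deterministic $w=N^{-1/3+o(1)}$,

$$T(z_{(k)}+w)\subseteq S_k\subseteq T(z_{(k)}-w).\tag{12}$$

By (8), we may enlarge $w$ so that $|u_j(\alpha)-z_j|\le w$ whenever $\alpha$ differs from some $T(t)$, $t\ge t_0$, in at most $N^{1/6}$ indices.

If $a$ exits at step $k$, then (12) places $z_{(k)}$ and $z_{(k+1)}$ within $w$ of $|z_a|$. Both $S_k$ and $S_{k+1}$ then lie between $T(|z_a|+2w)$ and $T(|z_a|-2w)$.

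*Step 2: exits within a window.* Put $\omega=0.01$ and $\delta=N^{-1/3+\omega}$. Consider a window $W=[t,t+\delta)$ with $0\le t\le\log N$ and $t+\delta\ge t_0$. Define

$$\mathcal B=T(t+\delta),\qquad \mathcal C=\{j:|z_j|\in W\},\qquad m_j=|u_j(\mathcal B)|\quad(j\in\mathcal C).$$

By (11) and Lemma 1, there are deterministic $L=N^{\omega+o(1)}$ and $\gamma=N^{-1/2+\omega+o(1)}$ with $|\mathcal C|\le L$ and

$$\big||u_j(\mathcal B\cup A)|-m_j\big|\le\gamma\qquad(A\subseteq\mathcal C-j).$$

If $t\ge\delta$, these scores have the sign $\varsigma_j$ of $z_j$ and modulus $t+O(\delta)$. Iterating (9) then gives

$$|u_j(\mathcal B\cup A)|=m_j-t\sum_{i\in A}e_{ij}+O(\xi),\qquad \xi=N^{-2/3+\omega+o(1)}.\tag{13}$$

Call a triple in $\mathcal C$ *tight* if its $m$-values have range at most $4\gamma$. Call $W$ *crowded* if it has four $m$-values with range at most $10\gamma$, or two disjoint tight triples. An uncrowded window has at most one tight triple, and all other $m$-values lie more than $6\gamma$ outside that triple's range.

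Fix an interval $I\subseteq[t+4w,t+\delta-4w]$. For $D=\{a,b,c\}\subseteq\mathcal C$, put

$$S_D=\mathcal B\cup\{j\in\mathcal C\setminus D:m_j>m_a\}.$$

Let $Y_W$ count the choices $(a,\{b,c\})$ with $|z_a|\in I$ for which (7) holds at $S=S_D$. Condition (7) puts $m_b$ and $m_c$ within $2\gamma$ of $m_a$. Thus $Y_W\le1$ if $W$ is uncrowded.

We claim that, in an uncrowded window, the number of exits with $|z_a|\in I$ is at most $Y_W$, with equality if $t\ge t_0$.

Suppose $a$ makes such an exit. By Step 1, $S_k=\mathcal B\cup A$ and $S_{k+1}=\mathcal B\cup A'$ with $A,A'\subseteq\mathcal C$. By (6),

$$m_i\ge m_j-2\gamma\qquad(i\in A,\ j\in\mathcal C\setminus A),\tag{14}$$

and likewise for $A'$. So $D=A\triangle A'$ has range at most $4\gamma$ and at least three elements. It must be the unique tight triple. Then (14) gives $S_k\cap S_{k+1}=S_D$, which determines $k$, and (7) holds.

Conversely, let $(a,\{b,c\})$ be counted, let $t\ge t_0$, and put $k=|S_D|+1$. The $m$-values of ranks $k-|\mathcal B|$ and $k+1-|\mathcal B|$ belong to $D$. Since $|m_j-|z_j||\le w$, both $z_{(k)}$ and $z_{(k+1)}$ are within $3w$ of $|z_a|$. By (12), $S_k$ and $S_{k+1}$ lie between $\mathcal B$ and $\mathcal B\cup\mathcal C$. By (14) and the isolation of $D$, they lie between $S_D$ and $S_D\cup D$. Condition (7) now gives the exit, proving the claim.

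*Step 3: conditional probabilities.* Fix a grid of windows; at most $N^{1/3}$ of them are relevant. Let $\mathcal H_W$ be generated by $\mu$, $E$, the sign and window of every $z_j$, and $z_{\mathcal B}$. The score bounds for $W$ use only $E$, $|\mathcal C|$ and $z_{\mathcal B}$. Together with the bound on $\mu$, they hold on an event in $\mathcal H_W$. We work on that event and set $Y_W=0$ off it. W.h.p. this changes no $Y_W$.

Given $\mathcal H_W$, the moduli $|z_j|$, $j\in\mathcal C$, are independent with density $(1+o(1))/\delta$ on $W$. Each $m_j$ is a function of $z_j$ alone and has density at most $3/\delta$. Since $\gamma/\delta\lesssim N^{-1/6}$,

$$\mathbb P(\text{a tight triple}\mid\mathcal H_W)\lesssim N^{-1/3+3\omega},\qquad \mathbb P(\text{crowded}\mid\mathcal H_W)\lesssim N^{-1/2+4\omega}.$$

So w.h.p. no window is crowded. Exits with $|z_a|\le3\delta$ can occur only if $t_0\le4\delta$. They force a tight triple in the single window $[0,4\delta)$, and the first bound excludes this w.h.p. We may therefore restrict to $t\ge\delta$. In that case $m_j$ is affine in $|z_j|$ with slope $1+o(1)$.

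Fix $(a,\{b,c\})$ and condition further on all $m_j$ with $j\ne b,c$. This fixes $S_D$. By (13), condition (7) says that $(m_b,m_c)$ lies in a rectangle with sides $t(e_{ac}-e_{bc})_+$ and $t(e_{ab}-e_{bc})_+$, up to moving each edge by $O(\xi)$. When $|z_a|\in I$, the rectangle lies inside the support of $(m_b,m_c)$.

Summing over triples, the edge errors contribute $\lesssim L^3\xi N^{-1/2}\delta^{-2}$. Crowded configurations contribute $\lesssim L^3N^{-1/2+4\omega}$ to the conditional mean of $Y_W$. Therefore

$$\pi_W:=\mathbb P(Y_W\ge1\mid\mathcal H_W)=(1+o(1))\frac{|I|}{\delta}\lambda_W+O(N^{-0.4}),\qquad \lambda_W=\frac{t^2}{\delta^2}\sum_{a,\{b,c\}\text{ in }\mathcal C}h_{abc}(\varsigma).\tag{15}$$

Also $\lambda_W\lesssim\delta$, so $\sum_W\lambda_W\lesssim1$.

Take the main grid to be $t_0+i\delta$, $i\ge0$, with $I=[t+4w,t+\delta-4w]$. Any remaining exit has $|z_a|$ within $4w$ of a grid point. Apply (15) to the grid shifted by $\delta/2$, with $|I|=8w$. As $w/\delta\lesssim N^{-\omega}$, w.h.p. there is no such exit. The total count thus equals $\sum_W\mathbf 1(Y_W\ge1)$ over the main grid, w.h.p.

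*Step 4: the total intensity.* Let $\Lambda=\sum_W\lambda_W$, summed over main windows with $\delta\le t\le\log N$. Given $(\mu,E)$, one choice $(a,\{b,c\})$ contributes in expectation

$$\sum_{\varsigma\in\{\pm1\}^3}h_{abc}(\varsigma)\sum_W\frac{t^2}{\delta^2}\prod_{j\in\{a,b,c\}}\int_W\phi(\varsigma_jx-\mu_j)\,dx.$$

If $\mu=0$, the inner sum is $(1+o(1))\int_{t_0}^\infty t^2\phi^3\,dt$.

If $t_0=0$, it is at most $1+\mu_a^2$ and converges, locally uniformly in $\mu$, to $\int_0^\infty t^2\prod_j\phi(\varsigma_jt-\mu_j)\,dt$. Averaging over the limit law of $\mu$ replaces each factor by the $N(0,1+\nu^2)$ density. By a change of scale, the integral is again $\int_0^\infty t^2\phi^3\,dt$.

By (P3), $N\mathbb Eh_{abc}(\varsigma)\to\kappa$, and $Nh_{abc}$ is asymptotically independent of $(\mu_a,\mu_b,\mu_c)$. There are $(1+o(1))q^3/2$ choices of indices and eight sign patterns, so $\mathbb E\Lambda\to\lambda$.

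Disjoint triples are conditionally independent given $(\mu,E)$. The same calculation on six indices shows that they contribute $\lambda^2+o(1)$ to $\mathbb E\Lambda^2$. Overlapping triples involve at most five indices, all in one window, and contribute $\lesssim N^{-2}\delta^{-5}N^{5\omega}=N^{-1/3}$. Hence $\Lambda\to\lambda$ in probability.

*Step 5: the limit.* Order the windows from the top down. Each $Y_W$ is measurable with respect to the next $\mathcal H_{W'}$. We have shown that $\max\pi_W\to0$ and $\sum\pi_W\to\lambda$ in probability. The Poisson limit follows as in Freedman (1974). Explicitly, for $x\in(0,1]$, the partial products of

$$\frac{x^{\mathbf 1(Y_W\ge1)}}{1-(1-x)\pi_W}$$

form a mean-one martingale. It is bounded if stopped before $\sum\pi_W$ exceeds $\lambda+1$. Bounded convergence gives the limiting generating function $e^{-(1-x)\lambda}$. ∎

### A.3 Proofs of Theorem 2(a), Theorem 1 and Corollary 1

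Put $q=p-s$ and $N=n-s-1$. Project out $X_{\alpha_0}$, and let $\tilde y\ne0$ be the projected response. Choose an orthonormal basis of the remaining space that starts with $\tilde y/\|\tilde y\|$. In this basis, the projected noise columns have first row $z^\top$ and remaining rows $\Xi\in\mathbb R^{N\times q}$. All these entries are independent standard normal variables.

With $G=\Xi^\top\Xi/N$, the Sherman–Morrison formula gives

$$\operatorname{RSS}(\alpha_0\cup\alpha)=\frac{\|\tilde y\|^2}{1+Q(\alpha)/N}.$$

The restricted path is therefore $(\alpha_0\cup S_k)_k$. This proves Theorem 2(a).

Mills' ratio gives

$$F(u)\sim\tfrac16u^3\log^2(1/u)\qquad(u\to0).\tag{16}$$

As $F$ is positive and continuous on $(0,1]$, the hypothesis of Theorem 1 implies $K=O(n^{1/3})$.

If $s\ge1$, apply (8) to the original Gram matrix $X^\top X/n$ and the vector $X^\top y/n$. By (B), this vector is within $o_p(1)$ of $\beta$ in the maximum norm. Thus $u_j(\alpha)=\beta_j+o_p(1)$ uniformly over $|\alpha|\le K$. By (6) and (A), w.h.p. the true variables enter in decreasing order of size and remain up to size $K$. So $R_K$ equals the number of exits along $S_1,\dots,S_{K-s}$, w.h.p.

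Let $u_\pm=\min\{1,(1\pm K^{-1/4})K/p\}$. We apply Proposition 1 with $\mu=0$ and $t_0=t(u_\pm)$.

- (P1) follows from Bernstein's inequality and Gaussian tails.
- For (P2), condition on $z$. Each $(Ez_T)_j$ is an average of $N$ independent centred variables with sub-exponential norm $O(\|z_T\|)$. W.h.p. $\|z_T\|\lesssim N^{1/6}$ for every $T=T(t)$, $t\ge t_0$. Bernstein's inequality and a union bound give (P2).
- (P3) follows from the central limit theorem and Rosenthal's inequality.
- (P4) follows from (16) and continuity, which give $F(u_\pm)\sim F(K/p)$.

Binomial concentration gives $|T(t(u_-))|\le K-s\le|T(t(u_+))|$ w.h.p. Thus $R_K$ lies between two counts with the same Poisson limit, proving Theorem 1.

Corollary 1(a) is the case $K=p$. For (b), take $K=\lceil xn^{1/3}/\log^{2/3}(p/n^{1/3})\rceil$. Then (16) gives $\lambda=2\kappa x^3/3$. The final assertion follows by passing to subsequences. ∎

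### A.4 Proof of Theorem 2(b)

Keep the reduction of A.3, and put $M=\log N$ and $\eta=MN^{-1/2}$. The bounds $\max|E_{ij}|\le\eta$ and $\|z\|_\infty\le M$ fail with probability smaller than every power of $N$. Since $R^\circ\le q^2$, their failure is negligible. Condition on $E$ satisfying the first bound. Let $\gamma=CM\eta$ be the one-index bound of Lemma 1, and note that $q\eta M^j\to0$ for every fixed $j$.

*A change of variables.* For each set $S$, define $U^S\in\mathbb R^q$ by $U^S_j=u_j(S\setminus\{j\})$. Then $U^S=\Pi_Sz$, where $\Pi_S-I$, and hence $\Pi_S^{-1}-I$, has entries $O(\eta)$. The density of $U^S$ is therefore

$$\{1+O(q\eta)\}\exp(x^\top A_Sx)\prod_j\phi(x_j),\qquad \max_{i,j}|(A_S)_{ij}|=O(\eta).$$

For independent random signs $\varsigma$ and a zero-diagonal matrix $A$ of small Frobenius norm,

$$1\le\mathbb Ee^{\varsigma^\top A\varsigma}\le e^{C\|A\|_F^2}$$

(Jensen's inequality, and Rudelson and Vershynin, 2013, proof of Theorem 1.1). Average the density over all but three signs, on the region $\|x\|_\infty\le2M$. The diagonal terms and the terms involving those three coordinates total $O(q\eta M^2)$. The remaining quadratic form in the signs has Frobenius norm of the same order.

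Hence, on this region and uniformly in $S$, *the moduli $|U_j^S|$ and any three signs have density $1+o(1)$ relative to their law under independent standard normals.* We compute under that law below.

If $\alpha$ is a best subset and $1\le|\alpha\triangle S|\le d$, then (6) gives

$$|U_i^S|\ge|U_j^S|-3d\gamma\qquad(i\in\alpha,\ j\notin\alpha).\tag{17}$$

*Upper bound.* Let $a$ exit at step $k$. Put $S=S_k\cap S_{k+1}$, $D=S_k\triangle S_{k+1}$ and $t=|U_a^S|$. The size $d=|D|$ is odd and at least three, and $(S,D)$ determines $k$. By (17), the moduli are within $6d\gamma$ of $t$ on $D$. They are at least $t-3d\gamma$ on $S$, and at most $t+3d\gamma$ outside $S\cup D$.

Summing the probabilities of the last two requirements over all $S$ gives at most $(1+6d\gamma)^q$. Exits with a given $d$ therefore have expected number at most

$$2q\binom q{d-1}(12d\gamma)^{d-1}(1+6d\gamma)^q\le Cq(Cq\gamma)^{d-1}.$$

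The sum over $d\ge5$ is $O(q^5\gamma^4)=o(q^3/N)$.

For $d=3$, condition (7) holds. The range $t\le C\gamma$ contributes $O(\gamma^3)=o(1/N)$ per triple. For larger $t$, fix the signs $\varsigma$ of $U_a^S,U_b^S,U_c^S$. By (9), the region defined by (7) for $(|U_b^S|,|U_c^S|)$ lies between two rectangles within $O(\gamma)$ of $(t,t)$. Both have area

$$t^2h_{abc}(\varsigma)+O(M^2q\eta^3)=t^2h_{abc}(\varsigma)+o(1/N).$$

Since $(1+18\gamma)^q\to1$, we obtain

$$\mathbb E(R^\circ\mid E)\le(1+o(1))\sum_{a,\{b,c\}}\sum_{\varsigma}h_{abc}(\varsigma)\int_0^\infty t^2\phi^3\,dt+o(q^3/N).\tag{18}$$

*Lower bound.* Fix $(S,a,\{b,c\})$, with $D=\{a,b,c\}$ and $t=|U_a^S|$. Suppose that:

1. $\|U^S\|_\infty\le M/2$, which implies $\|z\|_\infty\le M$;
2. condition (7) holds, and $S=\{j\notin D:|U_j^S|>t\}$;
3. for every $r\ge1$, fewer than $r$ indices outside $D$ have modulus within $14r\gamma$ of $t$.

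By (7), the moduli on $D$ lie in $[t-2\gamma,t]$. Let $\alpha$ be the best subset of size $|S|+1$ or $|S|+2$. Suppose it differs from $S$ in $r\ge1$ indices outside $D$, so that $|\alpha\triangle S|\le4r$.

The set $\alpha$ contains an index outside $S$, whose modulus is at most $t$. It also omits an index of $S\cup D$, whose modulus is at least $t-2\gamma$. By (17), all $r$ indices then have modulus within $14r\gamma$ of $t$, contradicting item 3. Hence $S+a$ and $S+b+c$ are best subsets, and $a$ exits. Distinct choices $(S,a,\{b,c\})$ give distinct exits.

Under the independent law, the events specifying $S$ in item 2 partition the sample space. Given the three coordinates in $D$, item 3 fails with probability at most $\sum_{r\ge1}\binom qr(28r\gamma)^r=o(1)$. Using the inner rectangles, we obtain the reverse of (18).

Finally, average over $E$ and use $\mathbb Eh_{abc}(\varsigma)\sim\kappa/N$. This gives $\mathbb ER^\circ\sim c_0q^3/N$. ∎

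### A.5 Proof of Theorem 3

*The weighted Gram matrix.* For independent identically distributed vectors $A_i\in\mathbb R^m$, $m\ge2$,

$$\mathbb E\Big\|\sum_iA_iA_i^\top\Big\|\le C\Big(n\|\mathbb EA_1A_1^\top\|+\log m\ \mathbb E\max_i\|A_i\|^2\Big)$$

(Vershynin, 2012, Theorem 5.48). Take $A_i=x_ix_i^\top-\ell_i^2I$, viewed as a vector. Its second moment matrix has bounded norm, and $\mathbb E\max\|A_i\|^2=O\{(p+\log n)^2\}$. Hence

$$\sup_{\|d\|=1}\Big\|\sum_id_i(x_ix_i^\top-\ell_i^2I)\Big\|_F=O_p(\sqrt n).\tag{19}$$

Let $v_i^0=V(\epsilon_i/\sigma_0)$ and $\Delta_0=\sum_iv_i^0(x_ix_i^\top-\ell_i^2I)$. By (D), $\sum_i(v_i-v_i^0)^2=O_p(p)$. So (19) gives

$$X^\top\mathbf VX=n\bar aI+\Delta_0+\Delta_1,\qquad \bar a\to_p\mathbb E(v\ell_1^2)>0,\qquad \|\Delta_1\|_F=O_p(\sqrt{np}).$$

The $v_i^0$ are bounded and independent of $X$. The standard sub-Gaussian covariance bound gives $\|\Delta_0\|=O_p(\sqrt{np})$, and the diagonal of $\Delta_0$ has Euclidean norm $O_p(\sqrt{np})$.

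Given $(v_i^0,\ell_i)_i$, the off-diagonal entries of $\Delta_0$ have variance $\sum_i(v_i^0)^2\ell_i^4$ and fourth moment $O(n^2)$. Entries with disjoint indices are independent. Chebyshev's inequality yields

$$\|\Delta_0\|_F^2=(1+o_p(1))\,np^2\,\mathbb E(v^2\ell_1^4).$$

By the normal equations in (D), $X^\top\mathbf Vy=X^\top\mathbf VX\hat\beta$. The weighted explained sum of squares of model $\alpha$, divided by $n\bar a$, is thus $\|\beta_\alpha\|^2+o_p(1)$ uniformly in $\alpha$. By (A), w.h.p. the true variables enter first and never leave.

Let $\mathcal N$ be the set of the $q=p-s$ noise indices. Let $G=I+E$ be the Schur complement of the $\alpha_0$ block in $X^\top\mathbf VX$, rescaled to have trace $q$. Before rescaling, the Schur correction has Frobenius norm $O_p(p)$. With $N=n/\chi$, it follows that

$$\operatorname{tr}E=0,\qquad \|E\|_F^2=(1+o_p(1))q^2/N,\qquad \|E\|=O_p(\sqrt{q/N}).\tag{20}$$

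The rest of the path is the reduced problem of A.1 with

$$z=\sigma^{-1}(n\mathbb E\ell_1^2)^{1/2}G\hat\beta_{\mathcal N}.$$

*Conditional normality.* Let $\mathcal F$ be generated by $X$, the $o_i$, and the least squares residual of $Z=(Z_i)_i$ on $X$. Given $\mathcal F$, the vector $\hat b=(X^\top X)^{-1}X^\top Z$ is $N\{0,(X^\top X)^{-1}\}$. By regression equivariance, both $\mathbf V$ and $\hat\beta-\sigma\hat b$ are $\mathcal F$-measurable. This step uses the fact that the weights come from the full model.

Hence $z\mid\mathcal F\sim N(\mu,\Sigma)$, where $\|\mu\|^2=O_p(q)$ and

$$\Sigma=G\{n\mathbb E\ell_1^2\,(X^\top X)^{-1}\}_{\mathcal N\mathcal N}G,\qquad \|\Sigma-I\|_F=O_p(p/\sqrt n)=o_p(1).$$

By Pinsker's inequality, replacing $\Sigma$ by $I$ changes the joint law of $(z,E)$ by $o(1)$ in total variation. We make this replacement.

*Rotation invariance.* Rotating the noise columns preserves the law of the data and leaves the weights unchanged. So $(\mu,E)$ has the same law as $(O^\top\mu,O^\top EO)$, for an independent uniform $O\in SO(q)$.

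By conditioning and passing to subsequences, we may take $(\mu,E)=(O^\top\mu_0,O^\top E_0O)$. Here $\mu_0$ and $E_0$ are deterministic, $E_0$ satisfies the deterministic form of (20), and $\|\mu_0\|^2/q\to\nu^2$.

We check Proposition 1 with $t_0=0$. Condition (P4) holds with $\lambda=c_0\chi\theta$. We use the following concentration inequality (Meckes, 2019, Theorem 5.17). If $f$ is $L$-Lipschitz on $SO(q)$ in the Frobenius norm, then

$$\mathbb P(|f-\mathbb Ef|>r)\le2\exp\{-qr^2/(CL^2)\}.$$

The variables $\mu_j$ and $E_{ij}$ have mean zero, with Lipschitz constants $\|\mu_0\|$ and $2\|E_0\|$. This gives (P1) and the moment bounds in (P3).

For the convergence in (P3), generate six columns of $O$ by Gram–Schmidt orthogonalisation of standard normal vectors $g_1,\dots,g_6$. Since $\operatorname{tr}E_0=0$,

$$\mu_j=q^{-1/2}g_j^\top\mu_0+o_p(1),\qquad \sqrt NE_{ij}=\frac{g_i^\top E_0g_j}{\|E_0\|_F}+o_p(1)\quad(i<j).$$

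In an eigenbasis of $E_0$, the bilinear forms are sums of independent terms, and $\|E_0\|/\|E_0\|_F\to0$. By Lindeberg's theorem they converge to independent standard normals. Resampling the components of the $g_j$ along $\mu_0$ changes the normalised forms by $o_p(1)$. They are thus asymptotically independent of the $\mu_j$.

For (P2), condition on $z$. The conditional law of $E$ is invariant under rotations $U$ that fix $z$. Averaging $U^\top EU$ over these rotations gives $a'zz^\top/\|z\|^2+b'(I-zz^\top/\|z\|^2)$, with $|a'|,|b'|\le\|E\|$.

For any $T$, the $j$th coordinate of $U^\top EUz_T$ therefore has mean at most $3\|E\||z_j|$ in absolute value. Its Lipschitz constant in $U$ is at most $2\|E\|\|z\|$. Concentration on $SO(q-1)$, with a union bound over $j$ and the sets $T(t)$, gives $\|Ez_{T(t)}\|_\infty\lesssim\|E\|\lesssim N^{-1/3}$ w.h.p.

Proposition 1 now completes the proof. ∎

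### A.6 Condition (D) for the MM-Estimator

Assume (C) and $p=O(n^{1/3})$, with $o_i$ symmetric and unimodal. The errors then have a smooth symmetric density that is strictly decreasing on $(0,\infty)$. Let $\hat\sigma$ be the bisquare S-scale, and let $\hat\beta$ globally minimise a bisquare loss at that scale. Break any ties by a rule based on the residual vector. Equivariance, the normal equations and the requirements on $V$ are immediate, so only the rate needs proof.

For either loss $\rho$, the function $\rho\{(\epsilon-x^\top d)/r\}$ is a mixture of indicators of complements of slabs in $\mathbb R^{p+1}$. These sets have VC dimension $O(p)$. Its empirical mean is therefore within $O_p(\sqrt{p/n})$ of its expectation, uniformly in $d$ and $r>0$.

That expectation depends only on $\|d\|$ and $r$, and is strictly increasing in $\|d\|$. At $d=0$, it has a negative derivative in $r$. It follows that $\hat\sigma-\sigma_0=O_p(\sqrt{p/n})$, where $\sigma_0$ is the population S-scale, and that $\hat d=\hat\beta-\beta$ satisfies $\|\hat d\|=o_p(1)$.

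Multiply the estimating equation by $\hat d$ and expand. Since $\psi'$ is Lipschitz with compact support,

$$\sigma_0^{-1}\sum_i\psi'(\epsilon_i/\sigma_0)(x_i^\top\hat d)^2\le\Big|\sum_i\psi(\epsilon_i/\sigma_0)x_i^\top\hat d\Big|+C|\hat\sigma-\sigma_0|\sum_i|x_i^\top\hat d|+C\sum_i|x_i^\top\hat d|^3.$$

Integration by parts gives $\mathbb E\psi'(\epsilon_1/\sigma_0)>0$, so the left side is at least $n\|\hat d\|^2/C$ w.h.p. The first two terms on the right are $O_p(\sqrt{np})\|\hat d\|$.

The dual form of (19) gives $\sup_{\|d\|=1}\sum_i(x_i^\top d)^4=O_p(n)$. By Hölder's inequality, the last term is $O_p(n)\|\hat d\|^3=o_p(n)\|\hat d\|^2$. Hence $\|\hat d\|=O_p(\sqrt{p/n})$, as required. ∎
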